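\documentclass[11pt]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,stmaryrd,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\sem}[1]{\llbracket#1\rrbracket}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\kw}[1]{\textsf{#1}}

\begin{document}

\title[Finiteness is undecidable with one passive stopwatch]
{Finiteness in the Quantitative $\mu$-Calculus is Undecidable
on Timed Automata with One Passive Stopwatch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
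We consider timed automata with one additional variable, a stopwatch $y$ which
is never reset and never tested. The quantitative $\mu$-calculus formula
$\mu X.(y\lor\Diamond\Box X)$ gives the least bound on $y$ that a controller
can maintain forever. We prove that it is undecidable whether this value is
finite. On a simple syntactic class of systems, where the opponent has no
control over time, the problem is $\Sigma^0_2$-complete, and finite values
cannot be approximated within any constant factor. Seventeen clocks suffice.
Both parts of the model-checking theorem of Fischer and Kaiser for initialised
systems therefore fail once a single passive stopwatch is added. As a
consequence, it is undecidable whether a weighted timed game with weights in
$\{-1,0\}$ has value $-\infty$. Finiteness does not depend on the size of the
non-zero rates, so the proof cannot use them for arithmetic. It encodes a
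computation in the convergence of a series instead.
\end{abstract}

\maketitle

\section{Introduction}

Many quantities of interest in a real-time system are accumulated durations:
the time for which a valve has leaked, or for which a device has drawn on its
battery. Such a quantity is measured by a stopwatch that observes the system
without influencing it. One may ask for the best bound on the stopwatch that a
controller can guarantee. The more basic question is whether it can guarantee
any bound at all.

Both questions can be expressed in the quantitative $\mu$-calculus
\cite{FGK10}. Fischer and Kaiser \cite{FK12} answered them for all formulae of
this logic on \emph{initialised} linear hybrid systems, where a variable is
reset whenever its rate changes. They showed that one can decide whether the
value of a formula is infinite, and approximate it if it is not. Accumulated
durations are not covered by their theorem. Indeed, in their running example,
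the leaking gas burner, the stopwatch for the total leakage has to be replaced
by a clock before the theorem applies. We investigate whether it could have
been kept.

A stopwatch that occurs in constraints makes even reachability undecidable
\cite{HKPV98}, but a passive one is much weaker. Without alternation,
accumulated delays can be computed \cite{ACH97}. With alternation we are in
the setting of weighted timed games, where comparing the optimal cost with a
\emph{given} threshold is undecidable \cite{BBR05,BBM06,BJM15}, already for
two clocks \cite{GOVW25}. Approximation is possible for almost-divergent games
\cite{BJM15,BMR18} and in bounded time \cite{VO26}. If weights of \emph{both
signs} are allowed, then approximation is impossible in general \cite{GO24},
and both energy games \cite{BCR14} and the question whether the value is
$-\infty$ \cite{BMR18} are undecidable.

These results do not settle whether the \emph{existence} of a bound is
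decidable for a cost that only grows, and there are reasons to expect that it
is. In discrete time it is decidable even with many counters, affine updates
and parity conditions \cite{BKL12}. Giving up exact values in favour of
boundedness is what makes the theory of regular cost functions effective
\cite{Col09}. For one-player energy timed automata, the existence of a
sufficient initial credit is decidable although the sufficiency of a given
credit is not \cite{BLM14}. Moreover, the standard undecidability proofs for
weighted timed games check linear equations between clock values by means of
carefully balanced costs. Our question is insensitive to any such balance,
since its answer is unchanged when the positive rates are replaced by arbitrary
other positive rates.

We show that the existence of a bound is nevertheless undecidable. This holds
for the fixed formula $\mu X.(y\lor\Diamond\Box X)$, one passive stopwatch $y$
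and 17 clocks, on systems in which time diverges and the opponent makes only
instantaneous discrete choices. On the class of systems we use, the problem is
$\Sigma^0_2$-complete, so neither boundedness nor unboundedness has a sound and
complete effective proof system. Finite values cannot be approximated within
any constant factor either. In contrast, the existence of a bound is easy to
decide if the stopwatch always runs for a duration between two positive
constants.

The main step of the proof is a game in which one player repeatedly cuts
intervals and the other chooses a part. Depending on how an interval is used
afterwards, the cutting player wants to halve either its length or the
logarithm of a ratio between its endpoints. Setting these two processes against
each other, we make the $j$-th round of the game cost roughly $2^{-d}/j$, where
$d$ is the score after about $\log j$ moves of an auxiliary game on integers.
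The total cost is thus a perturbed harmonic series, and a counter machine can
determine whether it converges. Two further ingredients are borrowed. We store
real numbers in cyclically reset clocks as in \cite{HKPV98}. We punish a false
simulation of a counter machine by a small penalty and a restart, an idea known
from blind energy games and weighted automata \cite{DDGRT10,ABK11}.

\medskip\noindent\textbf{Organisation.}
Section~\ref{sec_sys} defines the systems and the logic and states the main
theorem. Section~\ref{sec_basic} contains the upper bound and two decidable
cases. In Section~\ref{sec_cut} we introduce cutting games and translate them
into stopwatch systems. Section~\ref{sec_reg} presents the central
construction, which turns a register game into a cutting game, and
Section~\ref{sec_cm} obtains register games from counter machines. The parts
are assembled in Section~\ref{sec_concl}, in the following order.
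\[ \text{machine }\calM \leadsto \text{register game }\calH \leadsto
   \text{cutting game }\calG \leadsto \text{stopwatch system }\calK. \]

\section{Stopwatch Systems and Quantitative Logics}\label{sec_sys}

All logarithms are to base $2$, and $\bbR_\infty=\bbR\cup\{-\infty,\infty\}$.
We use the model of \cite{FK12}, with rational constants and without
predicates.

\begin{defi}
A \emph{linear hybrid system} $\calK$ has finitely many real variables and a
finite graph $(V,E)$ of locations and transitions, with an initial location.
Each location assigns a rate to each variable. Each transition carries finitely
many labels $(I,C,R)$, where $I$ is an interval of non-negative delays, the
constraint $C$ is a product of intervals, one for each variable, and $R$ is a
set of variables.
\end{defi}

A \emph{state} $(v,\bar x)$ consists of a location and a valuation. Its
successors are obtained by choosing a transition $(v,v')$, a label $(I,C,R)$ of
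it with $\bar x\in C$, and a delay $t\in I$. The new location is $v'$, the
variables in $R$ become $0$, and every other variable grows by $t$ times its
rate in $v$. The initial state $\xi_0$ has the initial location and all
variables equal to $0$. The \emph{empty label} has $I=[0,0]$, a trivial
constraint and $R=\emptyset$.

\begin{defi}
A \emph{stopwatch system} is a linear hybrid system whose variables are
\emph{clocks}, which have rate $1$ everywhere, and one variable $y$ which has
rate $0$ or $1$ in each location and is neither constrained nor reset. We call
a location \emph{running} if $y$ has rate $1$ in it.

The system is \emph{simple} if its graph is bipartite with parts $V_0$ and
$V_1$, the initial location is in $V_0$, and
\begin{itemize}
\item transitions leaving $V_0$ carry only the empty label;
\item every label on a transition leaving $V_1$ is either the \emph{waiting
label}, with $I=[0,1]$, a trivial constraint and $R=\emptyset$, or it has
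$I=[0,0]$ and a constraint which is trivial or of the form $x=1$ for a clock
$x$.
\end{itemize}
\end{defi}

Deleting $y$ from a stopwatch system leaves a timed automaton with the same
runs, and this automaton is an initialised system.

\begin{exa}
The original gas burner of \cite[Example~2.3]{FK12} is a stopwatch system with
one clock. Its only running location is the one in which gas leaks, so $y$ is
the total duration of all leaks.
\end{exa}

\subsection{Bounds in the Quantitative $\mu$-Calculus}

A formula of the quantitative $\mu$-calculus denotes a function from states to
$\bbR_\infty$. We need only the following operators. The atom $y$ denotes the
current value of $y$, and $\lor$ is the pointwise maximum. The modalities
$\Diamond$ and $\Box$ take the supremum and the infimum over all successors,
where $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$. Finally, $\mu$ is the
least fixed point for the pointwise order. We write $\sem\varphi^\calK$ for the
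value of $\varphi$ in $\xi_0$, and we fix the formula
\[ \Phi=\mu X.(y\lor\Diamond\Box X). \]

By \cite[Theorem~3.5]{FK12}, the value of a formula equals the value of its
model-checking game. For $\Phi$ this game is as follows. Player~0 (she) and
Player~1 (he) choose successor states in turns, and she begins. Before each of
her moves she may end the play and receive the current value of $y$. She
receives $\infty$ if he is unable to move, and $-\infty$ if the play is
infinite. Thus Player~1 is a controller who tries to keep $y$ small forever.
In a simple system Player~$i$ moves from $V_i$, and only Player~1 can let time
pass. Our main result reads as follows.

\begin{thm}\label{mainthm}\leavevmode
\begin{enumerate}[\upshape(1)]
\item The set of simple stopwatch systems $\calK$ with $\sem\Phi^\calK<\infty$
is $\Sigma^0_2$-complete.
\item No algorithm distinguishes the simple stopwatch systems with
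$\sem\Phi^\calK\le2^{18}$ from those with $\sem\Phi^\calK=\infty$.
\item For every integer $L>2^{18}$, no algorithm distinguishes the simple
stopwatch systems with $\sem\Phi^\calK\le2^{18}$ from those with
$L\le\sem\Phi^\calK<\infty$.
\end{enumerate}
All lower bounds hold for systems with $17$ clocks in which time diverges on
every infinite run.
\end{thm}

\section{Basic Properties of Stopwatch Systems}\label{sec_basic}

We first show that on simple systems the fixed point in $\Phi$ is reached after
$\omega$ steps. This yields the upper bound of Theorem~\ref{mainthm}. We then
record two decidable cases, which indicate what a hardness proof has to
exploit.

\subsection{Approximating the Fixed Point}

Let $\calK$ be simple and let $S_0$ be the set of states with location in
$V_0$. Two steps from $S_0$ lead back to $S_0$, so we may compute the fixed
point on $S_0$ alone. Define functions on $S_0$ by $f_0=-\infty$ and
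$f_{n+1}=\max(y,\Diamond\Box f_n)$. We say that Player~1 can \emph{maintain the
bound $N$} if he has a strategy from $\xi_0$ under which he can always move and
$y$ never exceeds $N$.

\begin{lem}\label{omega}
If $\calK$ is simple, then $\sem\Phi^\calK=\sup_nf_n(\xi_0)$. Moreover, for
$N\in\bbR$ we have $\sem\Phi^\calK\le N$ if and only if Player~1 can maintain
the bound $N$.
\end{lem}

\begin{proof}
Consider a label $\lambda=(I,C,R)$ on a transition leaving $v\in V_1$, and let
$\mathrm{next}_\lambda(\bar x,t)$ be the resulting successor of $(v,\bar x)$
for the delay $t$. For $g:S_0\to\bbR_\infty$ put
\[ g^\lambda(\bar x)=\inf_{t\in I}g(\mathrm{next}_\lambda(\bar x,t))
   \ \text{ if }\bar x\in C,\qquad g^\lambda(\bar x)=\infty\ \text{ otherwise.}\]
The map $\mathrm{next}_\lambda$ is continuous, $I$ is compact and $C$ is
closed. Hence, if $g$ is lower semicontinuous, the infimum is attained and
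$g^\lambda$ is lower semicontinuous as well. In each location of $V_0$, the
function $\Diamond\Box g$ is a finite maximum of finite minima of functions
$g^\lambda$. Therefore all members of the increasing sequence $f_n$ are lower
semicontinuous, and so is $f=\sup_nf_n$.

Suppose that $f_n^\lambda(\bar x)\le N$ for all $n$. Then the sets
$\{t\in I: f_n(\mathrm{next}_\lambda(\bar x,t))\le N\}$ are non-empty, compact
and decreasing. They have a common point, so $f^\lambda(\bar x)\le N$. This
proves $f^\lambda=\sup_nf_n^\lambda$. Finite minima and maxima commute with
increasing limits, and thus $f=\max(y,\Diamond\Box f)$. Every fixed point lies
above all $f_n$, so $f$ is the least one.

In a state with $f\le N$ we have $y\le N$, and after any move of Player~0,
Player~1 can return to a state with $f\le N$ because the infima are attained.
So he can maintain the bound $N$ if $f(\xi_0)\le N$. Conversely, given a
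strategy that maintains $N$, induction on $n$ shows that $f_n\le N$ in all
states of $S_0$ reachable under this strategy.
\end{proof}

\begin{cor}\label{upper}
The set of simple stopwatch systems with $\sem\Phi^\calK<\infty$ is in
$\Sigma^0_2$.
\end{cor}

\begin{proof}
The value is finite if and only if there is an integer $N$ with
$f_n(\xi_0)\le N$ for all $n$. For given $\calK$, $N$ and $n$, this inequality
is a sentence of linear real arithmetic, and hence decidable.
\end{proof}

\subsection{Two Decidable Cases}

The following are direct applications of the region construction \cite{AD94}.
They are not needed for the main theorem.

\begin{prop}\label{decidable}
The following problems are in \textsc{Exptime}.
\begin{enumerate}[\upshape(1)]
\item Given a simple stopwatch system, is $\sem\Phi^\calK=0$?
\item Given a stopwatch system in which all time intervals on transitions
leaving running locations lie in some $[a,b]$ with $0<a\le b<\infty$, is
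$\sem\Phi^\calK<\infty$?
\end{enumerate}
\end{prop}

\begin{proof}
Delete $y$ and express the time intervals by one more clock, which is reset on
every transition. Region equivalence is then a bisimulation of exponential
index.

For (1), forbid positive delays in running locations. By Lemma~\ref{omega}, the
value is $0$ if and only if Player~1 can avoid getting stuck in the resulting
system. This is a safety game on regions.

For (2), consider the B\"uchi game on regions in which the players alternate, a
player who cannot move loses, and Player~0 wins an infinite play if it visits
running locations infinitely often. Every transition out of a running location
adds at least $a$ to $y$, so the value is $\infty$ if she wins. Otherwise
Player~1 has a positional winning strategy. Under it no vertex with a running
location is visited twice, since Player~0 could repeat the cycle. Hence $y$
stays below $b$ times the number of vertices.
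\end{proof}

\section{Cutting Games}\label{sec_cut}

Proposition~\ref{decidable} suggests that hard instances must let the stopwatch
run for ever shorter durations. We now introduce games in which such durations
can be manipulated directly, as lengths of subintervals of $[0,1]$.

\begin{defi}
A \emph{cutting game} $\calG$ consists of a finite set $Z$ of \emph{markers}
and a finite graph without dead ends, with an initial vertex. Each vertex
belongs to one of the players and carries one of the following instructions:
\begin{itemize}
\item \kw{skip};
\item $z:=a$, where $z\in Z$ and $a\in(Z\setminus\{z\})\cup\{0,1\}$;
\item \kw{cut} $[a,b]$ \kw{at} $z$, where $a,b,z$ are distinct markers;
\item \kw{charge} $[a,b]$, where $a,b$ are distinct markers.
\end{itemize}
\end{defi}

\noindent\textbf{Moves.}
Each marker has a value in $[0,1]$, initially $1$, and we use the same letter
for a marker and its value. At a vertex the instruction is executed, and then
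the owner chooses a successor. In a \kw{cut} instruction it is always Player~1
who chooses the new value of $z$ in the closed interval $[a,b]$. We only
consider games in which $a\le b$ holds whenever $[a,b]$ is cut or charged.

\smallskip\noindent\textbf{Costs.}
An instruction \kw{charge} $[a,b]$ costs $b-a$, and the other instructions are
free. The cost of a play is the sum of all these costs, an element of
$[0,\infty]$.

\smallskip\noindent\textbf{Value.}
Strategies may depend on the whole history. The value $\val\calG$ is the
infimum of all $N$ such that Player~1 has a strategy under which every play
costs at most $N$.

\smallskip
A \emph{segment} is a pair of markers $A=[A^-,A^+]$, and $|A|=A^+-A^-$ is its
length. Segments are assigned endpoint by endpoint. We write \kw{split} $A$ for
the following piece of a game, which uses an auxiliary marker $m$. Player~1
cuts $A$ at $m$, and then Player~0 chooses between $A^+:=m$ and $A^-:=m$. In
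other words, she decides which part is kept.

\begin{exa}
Set $B:=[0,1]$ and then repeat ``\kw{split} $B$; \kw{charge} $B$'' forever. If
Player~1 always cuts in the middle, the cost is $\sum_{j\ge1}2^{-j}=1$.
Player~0 obtains at least this much by keeping the longer part, so the value is
$1$. If cuts were restricted to a finite grid, she would obtain an infinite
cost. Thus no fixed discretisation of this game preserves finiteness.
\end{exa}

\subsection{Stopwatch Systems for Cutting Games}

\begin{lem}\label{translate}
From a cutting game $\calG$ with marker set $Z$ one can compute a simple
stopwatch system $\calK$ with $|Z|+1$ clocks such that
$\sem\Phi^\calK=\val\calG$ and time diverges on every infinite run. If
Player~0 can force an infinite cost in $\calG$, then in $\calK$ she can force
that Player~1 gets stuck or $y$ tends to infinity.
\end{lem}

\begin{proof}
We use a clock $u$ and a clock $x_z$ for every marker $z$. Each instruction is
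executed during a \emph{period} of one time unit. At the beginning of a period
we will have
\begin{equation}\label{encoding}
u=0\qquad\text{and}\qquad x_z=1-z\ \text{ for all }z\in Z,
\end{equation}
which is true in the initial state.

For a vertex $q$ there are locations $\mathrm{start}_q$ and $\mathrm{end}_q$,
and locations $\mathrm{wait}_{q,S}$ and $\mathrm{test}_{q,S}$ for all
$S\subseteq Z$. If the instruction of $q$ is \kw{skip}, the transitions are the
following. All of them except the second have the time interval $[0,0]$.
\[
\begin{array}{lll}
\mathrm{start}_q&\to\ \mathrm{wait}_{q,\emptyset}&\text{empty label,}\\
\mathrm{wait}_{q,S}&\to\ \mathrm{test}_{q,S}&\text{waiting label,}\\
\mathrm{test}_{q,S}&\to\ \mathrm{wait}_{q,S\cup\{z\}}
  &\text{constraint }x_z=1,\text{ reset }x_z,\text{ for }z\notin S,\\
\mathrm{test}_{q,Z}&\to\ \mathrm{end}_q
  &\text{constraint }u=1,\text{ reset }u,\\
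\mathrm{end}_q&\to\ \mathrm{start}_{q'}
  &\text{empty label, for each successor $q'$ of $q$.}
\end{array}
\]
We call a transition of the first, third and fourth kind the \emph{event} of
$0$, of $z$ and of $1$, respectively. The other instructions modify this scheme
as follows.
\begin{itemize}
\item For $z:=a$, the event of $0$ leads to $\mathrm{wait}_{q,\{z\}}$, so that
$z$ has no event of its own. The clock $x_z$ is reset at the event of $a$.
\item For \kw{cut} $[a,b]$ \kw{at} $z$, the event of $z$ has a trivial
constraint, but is present only if $a\in S$ and $b\notin S$.
\item For \kw{charge} $[a,b]$, the locations $\mathrm{wait}_{q,S}$ with
$a\in S$ and $b\notin S$ are running. There are no other running locations.
\end{itemize}
The location $\mathrm{end}_q$ belongs to the owner of $q$, and all the others
belong to $V_1$. To make the graph bipartite, we redirect each transition from
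$V_1$ to $V_1$ to a fresh location in $V_0$, whose only transition has the
empty label and leads to the original target. One more such location, in front
of the start location of the initial vertex, is the initial location. The
resulting system is simple.

A period contains boundedly many transitions, so Player~1 either completes it
or gets stuck. Assume that \eqref{encoding} holds at its beginning and that he
completes it. The constraint on $u$ shows that it lasts exactly one time unit.
The constraint $x_z=1$ holds exactly at time $z$ after the beginning. Hence the
event of every marker $z$ which is not being assigned takes place at time $z$,
and the events of $0$ and $1$ take place at times $0$ and $1$.

Each clock $x_z$ is reset exactly once in the period, and if this happens at
time $t$, it ends the period with value $1-t$. So unassigned markers keep their
values, an assignment gives $z$ the value of $a$, and a cut gives $z$ a value
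in $[a,b]$. A charge increases $y$ by $b-a$. In all cases \eqref{encoding}
holds again for the new values. Conversely, Player~1 can complete the period,
with any desired outcome of a cut, by taking the events in the order of their
times. In a cut he breaks ties so that $a,z,b$ occur in this order.

Thus the infinite runs of $\calK$ project onto the plays of $\calG$, time
diverges on them, and the limit of $y$ is the cost of the play. The only
additional freedom in $\calK$ is the order of simultaneous events, which
Player~1 chooses. Strategies of both players therefore carry over from $\calG$
to $\calK$, and strategies under which Player~1 never gets stuck carry over
from $\calK$ to $\calG$. The claims now follow with Lemma~\ref{omega}.
\end{proof}

\section{Register Games}\label{sec_reg}

A cutting game has no tests, and any single charge is irrelevant for the
finiteness of its value. In this section we show that it can nevertheless
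detect how fast the score grows in a game on integers.

\begin{defi}
A \emph{register game} $\calH$ with $k$ registers is a finite graph without
dead ends, possibly with parallel edges, with an initial position. Each
position belongs to one of the players, who chooses the next edge. The integer
registers $d_1,\ldots,d_k$ are initially $0$, and each edge carries an update
of one of two kinds:
\begin{itemize}
\item \emph{add} a vector $(a_1,\ldots,a_k)\in\{-1,0,1\}^k$ to the registers;
\item \emph{spread} a register $d_i$, that is, copy its value to all registers.
\end{itemize}
The value of $d_1$ is called the \emph{score}.
\end{defi}

A high score will mean a short segment, so here it is Player~1 who prefers
large numbers. We say that he \emph{secures} a function $h:\bbN\to\bbN$ if for
every $n$ he has a strategy under which the score after exactly $n$ moves is at
least $h(n)$. Player~0 \emph{enforces} a non-decreasing function
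$g:\bbN\to\bbN$ if she has a strategy under which, for every $n$, the score
after $n$ moves is at most $g(n)$.

\subsection{Cutting Games for Register Games}

The cutting game $\calG[\calH]$ has segments $B$, $J$ and $F_1,\ldots,F_k$, a
marker $s$ and the auxiliary marker $m$, which makes $2k+6$ markers. It is
defined by the following program. The current position of $\calH$ is stored in
the vertices, and the registers are not.

\begin{center}
\begin{tabular}{rll}
1& & $B:=[0,1]$\\
2&\emph{round:} & \kw{split} $B$;\ \ $s:=0$\\
3&\emph{attempt:} & $J:=[s,1]$\\
4& & Player~1 may \emph{give up}:\ \ \kw{charge} $J$;\ \ go to \emph{round}\\
5& & $F_i:=[0,1]$ for all $i$;\ \ put $\calH$ in its initial position\\
6& & as long as Player~1 asks for another move:\\
7& & \qquad the owner of the current position of $\calH$ chooses an edge\\
8& & \qquad update $F_1,\ldots,F_k$ according to this edge\\
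9& & \qquad \kw{split} $J$;\ \ \kw{charge} $B$\\
10& & Player~0 chooses one of the following:\\
11& & \qquad\emph{collect}:\ \ \kw{charge} $F_1$;\ \ go to \emph{round}\\
12& & \qquad\emph{advance}:\ \ \kw{charge} $[s,J^-]$;\ \ \kw{charge} $B$;\ \
      $s:=J^+$;\ \ go to \emph{attempt}
\end{tabular}
\end{center}

In line~8, if the edge adds $(a_1,\ldots,a_k)$, then each $F_i$ is split
$1+a_i$ times. If it spreads $d_i$, then $F_i$ is copied to all the other
segments $F_{i'}$, and afterwards each of the $k$ segments is split once. Note
that $J\subseteq[s,1]$ when line~12 is reached, so all intervals that are cut
or charged have their endpoints in the right order.

Every attempt in which Player~1 does not give up contains a new play of
$\calH$. Let $d_1,\ldots,d_k$ be the registers after $n$ moves of this play.
Induction on $n$ gives, for all $i$,
\begin{align}
|F_i|&=2^{-n-d_i}
 &&\text{if Player~1 always cuts these segments in the middle,}\label{Feq}\\
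|F_i|&\ge2^{-n-d_i}
 &&\text{if Player~0 always keeps their longer part.}\label{Fge}
\end{align}
We number the rounds by $j=1,2,\ldots$\,. Under the corresponding assumptions
on $B$ we have $|B|=2^{-j}$, respectively $|B|\ge2^{-j}$, in round $j$.

The segment $J$ behaves differently. If $J=[l,r]$, then an advance moves $s$ by
$r-s$ at the price $l-s+|B|$, and the players care about the ratio of these two
numbers. For an attempt in round $j$ we therefore put $\beta=2^{-j}$ and define
the \emph{width} of an interval $[l,r]\subseteq[s,1]$ as
\[ w([l,r])=\log\frac{r-s+\beta}{l-s+\beta}. \]
When an interval is cut, the widths of the two parts add up to its own width.
So Player~0 can always keep a part of at most half the width, and by continuity
Player~1 can always make both parts have exactly half the width.

The idea is now as follows. The initial width of $J$ is about $j$, and every
move of $\calH$ halves it. Player~1 can therefore afford only about $\log j$
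moves, since otherwise moving $s$ across the unit interval has a constant
price. After $n\approx\log j$ moves, Player~0 can collect about $2^{-d_1}/j$.
The next two propositions make this precise.

\subsection{Forcing a High Cost}

\begin{prop}\label{high}
If Player~0 enforces $g$ in $\calH$, then she has a strategy in $\calG[\calH]$
under which every play costs at least $\frac12\sum_{n\ge1}2^{-g(n)}$.
\end{prop}

\begin{proof}
Player~0 keeps the longer part of $B$ and of each $F_i$, and the part of $J$ of
smaller width. In each play of $\calH$ she follows her strategy enforcing $g$.
Let $n_j=\lceil\log(j+1)\rceil\ge1$. When line~10 is reached in round $j$ after
$n$ moves of $\calH$, she collects if $n<n_j$ and advances otherwise.

If some round $j$ never ends, then $B$ is charged infinitely often during this
round. As $|B|\ge2^{-j}$, the cost is infinite. So assume that all rounds end.
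We claim that round $j$ costs at least $2^{-n_j-g(n_j)}$.

\emph{Case 1:} the round ends because Player~0 collects. This happens after
$n<n_j$ moves, and by \eqref{Fge} the charge is at least
$2^{-n-g(n)}\ge2^{-n_j-g(n_j)}$.

\emph{Case 2:} the round ends because Player~1 gives up. All earlier attempts
of the round ended with an advance. Consider one of them. At its beginning,
\[ w([s,1])\le\log(2^j+1)\le j+1\le2^{n_j}. \]
Since $J$ was split at least $n_j$ times, its final value $[l,r]$ has width at
most $1$. This means that $r-s+\beta\le2(l-s+\beta)$, so line~12 charges
\[ l-s+|B|\ \ge\ l-s+\beta\ \ge\ \tfrac12(r-s). \]
Every advance thus costs at least half the distance by which it moves $s$. If
Player~1 gives up at $s=s^*$, the round costs at least
$\frac12s^*+(1-s^*)\ge\frac12\ge2^{-n_j-g(n_j)}$.

This proves the claim. We have $n_j=n$ exactly for the $2^{n-1}$ rounds with
$2^{n-1}\le j<2^n$, so the total cost is at least
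$\sum_{n\ge1}2^{n-1}\cdot2^{-n-g(n)}$.
\end{proof}

\subsection{Keeping the Cost Low}

\begin{prop}\label{low}
If Player~1 secures $h$ in $\calH$, then
\[ \val\calG[\calH]\ \le\ 2^{17}+16\sum_{n\ge9}(n+2)\,2^{-h(n)}. \]
\end{prop}

\begin{proof}
Player~1 cuts $B$ and each $F_i$ in the middle, so $|B|=\beta=2^{-j}$ in round
$j$. He cuts $J$ into parts of equal width. Let $j_n=n2^{n+4}$. In the rounds
$j<j_9=73728$ he gives up immediately, at cost $1$ each.

Now fix a round $j\ge j_9$, and let $n\ge9$ be given by $j_n\le j<j_{n+1}$.
Then $\log j\le\log(n+1)+n+5\le2n$, and hence
\begin{equation}\label{jlarge}
j\ \ge\ 16\,n\,2^n\ \ge\ 8\cdot2^n\log j.
\end{equation}
Player~1 gives up as soon as $1-s\le j^{-2}$. In every other attempt he asks
for exactly $n$ moves of $\calH$, and plays them so that the final score is at
least $h(n)$.

Consider an attempt in which he does not give up. At its beginning,
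\[ w([s,1])\ \ge\ \log(j^{-2}2^j)\ =\ j-2\log j\ \ge\ j/2. \]
After $n$ splits, the segment $J=[l,r]$ has width at least $j2^{-n-1}$, which
is at least $4\log j$ by \eqref{jlarge}. Therefore
$r-s+\beta\ge j^4(l-s+\beta)$, and since $l\ge s$ we get
\begin{equation}\label{progress}
r-s\ \ge\ (j^4-1)(l-s+\beta)\ \ge\ j^3(l-s+\beta).
\end{equation}
If Player~0 advances, then, as $n+1\le j$, the whole attempt costs
\[ n\beta+(l-s)+\beta\ \le\ j\,(l-s+\beta)\ \le\ (r-s)/j^2. \]
The distances $r-s$ add up to at most $1$ over the round. So all attempts that
end with an advance together cost at most $j^{-2}$. By \eqref{progress} each of
them moves $s$ by at least $\beta$, so there are finitely many and the round
ends.

It remains to consider the last attempt. If Player~1 gives up, it costs at most
$j^{-2}$. If Player~0 collects, then by \eqref{Feq} it costs at most
$n\beta+2^{-n-h(n)}$, and $n\beta\le j2^{-j}\le j^{-2}$. Altogether, round $j$
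costs at most $2j^{-2}+2^{-n-h(n)}$.

A given $n$ is used in $j_{n+1}-j_n=(n+2)2^{n+4}$ rounds. The cost of a play is
thus at most
\[ j_9+\sum_{j\ge1}2j^{-2}+\sum_{n\ge9}(n+2)\,2^{n+4}\,2^{-n-h(n)}, \]
and the first two terms add up to less than $2^{17}$.
\end{proof}

\section{Counter Machines}\label{sec_cm}

It remains to find register games for which the convergence of the series in
Propositions~\ref{high} and~\ref{low} is hard to decide. Let $W_e$ be the
$e$-th recursively enumerable set. The set $\{e: W_e\text{ is finite}\}$ is
$\Sigma^0_2$-complete under many-one reductions \cite{Soa87}.

\begin{defi}
A \emph{scoring machine} $\calM$ has two counters $c_1,c_2$ and finitely many
states, among them an initial state $q_0$. Each state is either \emph{scoring}
or \emph{idle}. It has either one outgoing transition, labelled
$\mathrm{inc}_i$, or two, labelled $\mathrm{zero}_i$ and $\mathrm{dec}_i$, for
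some $i\in\{1,2\}$.
\end{defi}

A transition $\mathrm{inc}_i$ increments $c_i$ and is always \emph{legal}. A
transition $\mathrm{zero}_i$ changes no counter and is legal if $c_i=0$. A
transition $\mathrm{dec}_i$ decrements $c_i$ and is legal if $c_i>0$. The
\emph{run} of $\calM$ is the unique infinite sequence of legal transitions from
$q_0$ with both counters $0$. A step is scoring or idle according to its source
state. We write $b(n)$ for the number of scoring steps among the first $n$
steps of the run, and call a maximal block of idle steps a \emph{pause}.

\begin{lem}\label{machine}
From $e$ one can compute a scoring machine $\calM_e$ whose run has exactly
$|W_e|$ pauses, all of them finite, and satisfies
$\sum_{n\ge1}2^{-b(n)}\ge|W_e|$.
\end{lem}

\begin{proof}
Take a deterministic machine $P$ with any number of counters which, started
with all counters $0$, runs forever, enumerates $W_e$ without repetition, and
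takes a designated transition once for each element. Add a counter $c$ which is
incremented after every step of $P$. When that step was the designated one,
call a subroutine after the increment. The subroutine runs for at least
$2^{2^{\gamma c}}$ steps, for a constant $\gamma$ fixed below, and then
returns. It uses auxiliary counters of its own, and on return these are $0$ and
all other counters have their previous values. The states of the subroutine are
idle, and all other states are scoring.

Now apply Minsky's reduction to two counters \cite[Chapter~14]{Min67}. It
assigns a prime $p_i$ to the $i$-th counter and represents the values $v_i$ by
the code $N=\prod_ip_i^{v_i}$. An instruction on the $i$-th counter is replaced
by a block of two-counter instructions, which takes at least one and at most
$Cp_iN$ steps, for an absolute constant $C$. The states of a block inherit the
type of the state they replace. One initial scoring step creates the code $1$.
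This defines $\calM_e$, and its pauses correspond to the calls of the
subroutine.

Give the smallest primes to $c$ and the counters of $P$, and let $\pi$ be their
product. Before a call with $c=t$, exactly $2t$ scoring blocks have been
executed. During these the auxiliary counters were $0$ and all others at most
$t$, so the code was at most $\pi^t$. The number $b^*$ of scoring steps before
this pause is therefore at most $1+2tC\pi^{t+1}$. Since $\pi$ does not depend
on the subroutine, we can compute in advance a $\gamma$ for which this bound is
at most $2^{\gamma t}$ for all $t\ge1$. The pause then has at least $2^{b^*}$
steps, and $b(n)=b^*$ throughout. So each pause contributes at least $1$ to the
sum.
\end{proof}

\subsection{Register Games for Scoring Machines}

In the register game $\calH[\calM]$, Player~0 presents the run of $\calM$, and
Player~1 may challenge her at each test. There are five registers: the score,
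which we now call $d$, and $d_1^+,d_1^-,d_2^+,d_2^-$.

\smallskip\noindent\textbf{Positions.}
The states of $\calM$ belong to Player~0, and $q_0$ is the initial position.
The transitions of $\calM$ and a sink belong to Player~1.

\smallskip\noindent\textbf{Moves of Player~0.}
From a state $q$ she moves to one of its outgoing transitions $\tau$, legal or
not. This adds $1$ to $d$ if $q$ is scoring. It also adds $(1,-1)$ to
$(d_i^+,d_i^-)$ if $\tau$ is labelled $\mathrm{inc}_i$, and $(-1,1)$ if $\tau$
is labelled $\mathrm{dec}_i$.

\smallskip\noindent\textbf{Moves of Player~1.}
From $\tau$ he may \emph{accept} and move to the target state of $\tau$, or
\emph{stop} and move to the sink, which has only a loop. These edges leave the
registers unchanged. If $\tau$ is labelled $\mathrm{zero}_i$ or
$\mathrm{dec}_i$, he may also \emph{challenge}. This spreads $d_i^+$ in the
first case and $d_i^-$ in the second, and leads to $q_0$.

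\begin{lem}\label{register}
In $\calH[\calM]$, Player~0 enforces $b$. If the run of $\calM$ has at most
$\kappa$ idle steps, then Player~1 secures
\[ h_\kappa(n)=\max\bigl(0,\lfloor\sqrt{n/2}\rfloor-\kappa-1\bigr). \]
\end{lem}

\begin{proof}
The challenges divide a play into \emph{passes}. At the beginning of a pass all
registers have the same value $\theta$, its \emph{base}, and the first pass has
base $0$. Let $c_i$ be the number of transitions $\mathrm{inc}_i$ minus the
number of transitions $\mathrm{dec}_i$ presented so far in the current pass.
Then $d_i^+=\theta+c_i$ and $d_i^-=\theta-c_i$, and $d-\theta$ is the number of
scoring steps presented in the pass.

Let Player~0 present the run of $\calM$ in every pass. After a legal
$\mathrm{zero}_i$ we have $d_i^+=\theta$, and after a legal $\mathrm{dec}_i$ we
have $d_i^-\le\theta$. So no challenge increases the base, and the score after
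$n$ moves is at most $b(n)$.

For the second claim, fix $n$ and let $t=h_\kappa(n)$. If $t=0$, Player~1 stops
at the first opportunity. Otherwise he stops as soon as $d\ge t$. Until then he
accepts legal transitions and challenges illegal ones. After an illegal
$\mathrm{zero}_i$ we have $c_i\ge1$, so $d_i^+\ge\theta+1$. After an illegal
$\mathrm{dec}_i$ we have $c_i=-1$, so $d_i^-=\theta+1$. Every challenge thus
increases the base, and there are at most $t+1$ passes.

Within a pass, all transitions but the last are legal, so the source states of
the presented transitions follow the run of $\calM$. Once $t+\kappa$
transitions have been presented we therefore have $d\ge\theta+t\ge t$, and
Player~1 stops. Hence every pass ends, or reaches the sink, within
$2(t+\kappa)$ moves. The play is in the sink, with score at least $t$, after at
most $2(t+1)(t+\kappa)\le2(t+\kappa+1)^2\le n$ moves.
\end{proof}

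\section{Conclusions and Future Work}\label{sec_concl}

We can now put the reductions together.

\begin{proof}[Proof of Theorem~\ref{mainthm}]
Given $e$, let $\calK_e$ be the system that Lemma~\ref{translate} yields for
$\calG[\calH[\calM_e]]$. There are $5$ registers, hence $16$ markers and $17$
clocks, and time diverges on every infinite run. By Lemmas~\ref{machine}
and~\ref{register} and Proposition~\ref{high},
\[ \sem\Phi^{\calK_e}\ \ge\ \tfrac12\sum_{n\ge1}2^{-b(n)}\ \ge\ \tfrac12|W_e|. \]
If $W_e$ is finite, then the run of $\calM_e$ has a finite number $\kappa$ of
idle steps, and $\kappa=0$ if $W_e$ is empty. For each $i\ge1$ there are fewer
than $4i$ numbers $n$ with $\lfloor\sqrt{n/2}\rfloor=i-1$. They satisfy
$n+2\le3i^2$ and $h_\kappa(n)\ge i-\kappa-2$. Consequently,
\[ \sum_{n\ge0}(n+2)2^{-h_\kappa(n)}\ \le\ 48\cdot2^\kappa\sum_{i\ge1}i^32^{-i}
   \ =\ 1248\cdot2^\kappa. \]
By Lemma~\ref{register} and Proposition~\ref{low} we obtain
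$\sem\Phi^{\calK_e}\le2^{17}+2^{15+\kappa}$. So the value is finite if and only
if $W_e$ is finite, and it is at most $2^{18}$ if $W_e$ is empty. Together with
Corollary~\ref{upper}, this proves~(1).

For (2) and (3), take a Turing machine $T$ and compute an index $e$ such that
$W_e$ is empty if $T$ does not halt, and otherwise equals $\bbN$, respectively
$\{1,\ldots,2L\}$. An algorithm as in (2) or (3), applied to $\calK_e$, would
decide whether $T$ halts.
\end{proof}

If $y$ is read as the consumption of a resource which is never replenished, the
theorem says that it is undecidable whether some finite initial supply
suffices. We state two further consequences in the language of timed games. In
a weighted timed game \cite{BMR18}, the player Min wants to reach a target with
the least possible accumulated weight, and a play that misses the target has
weight $+\infty$.

\begin{cor}\leavevmode
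\begin{enumerate}[\upshape(1)]
\item For turn-based weighted timed games with $18$ clocks, location weights in
$\{-1,0\}$ and no weights on transitions, it is $\Pi^0_2$-hard to determine
whether the value is $-\infty$. Finite values of such games cannot be
approximated within any fixed additive error.
\item For simple stopwatch systems with $17$ clocks, it is $\Pi^0_2$-hard to
determine whether Player~0 can force that Player~1 gets stuck or $y$ tends to
infinity.
\end{enumerate}
\end{cor}

\begin{proof}
For (1), let Min be Player~0 in $\calK_e$, and give the running locations weight
$-1$ and the others weight $0$. Express the time intervals by one more clock.
Constraints occur only together with delay $0$, so it does not matter whether
they are checked before or after the delay. Let Min move to the target from
every location in $V_0$. To remove deadlocks, let Max move from every location
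in $V_1$ to a new location of weight $-1$, where Min may wait as long as she
likes before moving to the target.

If $\sem\Phi^{\calK_e}\le N$, then Max guarantees weight at least $-N$ by
Lemma~\ref{omega}. If $\sem\Phi^{\calK_e}>N$, then $f_n(\xi_0)>N$ for some $n$.
Within $n$ of her moves Min can then force either $y>N$ or a visit to the new
location, and so obtains a weight below $-N$. Hence the value of the game is
$-\sem\Phi^{\calK_e}$.

For (2), if $W_e$ is infinite, then Player~0 wins in $\calK_e$ by
Proposition~\ref{high} and Lemma~\ref{translate}. If $W_e$ is finite, then
Player~1 can maintain a bound.
\end{proof}

In a game on a finite graph with non-negative costs, the optimal cost over $n$
steps either stays below a computable bound or grows linearly. Neither half of
this dichotomy has a computable substitute in dense time.

\begin{cor}
No computable function of $\calK$ bounds $\sem\Phi^\calK$ on all simple
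stopwatch systems of finite value. For every computable unbounded function
$g:\bbN\to\bbN$ there is a simple stopwatch system of infinite value with
$f_n(\xi_0)\le g(n)$ for infinitely many $n$.
\end{cor}

\begin{proof}
A computable bound would place finiteness in $\Pi^0_1$, by Lemma~\ref{omega}.
If the second claim failed for $g$, then the value would be infinite exactly
when $f_n(\xi_0)>g(n)$ for almost all $n$, and finiteness would be in
$\Pi^0_2$. Both conclusions contradict $\Sigma^0_2$-completeness.
\end{proof}

The model-checking theorem of \cite{FK12} thus cannot be extended to
accumulated durations without further assumptions, not even its qualitative
part. Better knowledge of the rates does not help, and imprecise rates do not
make the problem easier: if $y$ grows in the running locations at any speed
between two positive constants, the cost of every play changes by a bounded
factor only.

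Three questions remain open here. First, we have not tried to minimise the
number of clocks, and we do not know the least number for which finiteness is
undecidable. Second, our systems store markers by means of the punctual
constraint $x=1$, and the proof does not cover semantics in which delays are
perturbed. Third, the player who wants to keep $y$ small has to do so forever.
Our results make no claim about games with non-negative weights in which that
player has to reach a target, where the natural qualitative question is whether
the value is zero.

\end{document}
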